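\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Model Checking and Planning on Arbitrarily Large Markov Decision Processes via Sequential Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value of a Markov decision process (MDP) can be estimated from a number of simulator calls that does not depend on the number of states. How many calls are needed has been open since the sparse sampling algorithm of Kearns, Mansour and Ng. We determine this number up to an absolute constant per time step. With $K$ actions, horizon $H$ and accuracy $\epsilon$, it is $\Theta(K)^H\epsilon^{-2}(1+\ln(1/\epsilon)/H)^{H-1}$. In particular, the Monte Carlo rate $\epsilon^{-2}$ is unattainable for every $H\ge2$. With discount factor $\gamma$, the optimal exponent $\beta$ of $1/\epsilon$ satisfies $\Theta(K)\gamma^\beta=\min\{\beta-2,1\}$, and so exceeds $2$ for every $\gamma$. The algorithm evaluates one action at a time and replaces it only when a sequential test refutes it. The lower bound holds for all adaptive algorithms, even on MDPs of known topology.
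\end{abstract}

\section{Introduction}\label{sec:intro}

Reachability and safety requirements on probabilistic systems are commonly written in Probabilistic Computation Tree Logic (PCTL)~\cite{BK}. When a system is available only as a simulator, they are verified by statistical model checking (SMC)~\cite{AP}. On a Markov chain, $O(\epsilon^{-2})$ runs estimate a time-bounded probability within $\epsilon$, however many states there are.

On a Markov decision process (MDP), the probability must also be optimized over policies. For example, one may ask whether some controller brings a vehicle to its goal within $H$ steps with probability above $0.9$. The usual SMC methods keep statistics for each state-action pair~\cite{Brazdil,AKW,KMWW}, so their cost grows with the model. Under continuous disturbances, the vehicle may never visit a state twice.

A cost independent of the number of states is achieved by the sparse sampling algorithm of Kearns, Mansour and Ng~\cite{KMN}, which was applied to verification in~\cite{LP}. With $K$ actions, it takes $(KH/\epsilon)^{O(H)}$ samples. For a fixed discount factor $\gamma$, this is $(1/\epsilon)^{O(\ln(1/\epsilon))}$. The lower-bound argument of~\cite{KMN} gives only the exponent $\kappa=\ln K/\ln(1/\gamma)$ of $1/\epsilon$, and the gap was left open.

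Optimistic planning narrows the gap under additional assumptions. The exponent is $\max\{2,\kappa\}$ for deterministic transitions~\cite{OLOP}. It is at most $\max\{2,\ln(bK)/\ln(1/\gamma)\}$ when each action has at most $b$ successors~\cite{Trail}; see also~\cite{StOP,GapE}. For unrestricted branching, the polynomial bounds of~\cite{Trail} depend on the instance, and those of~\cite{Smooth,MRZ} concern entropy-regularized values.

The closest general upper bounds come from multilevel Monte Carlo~\cite{Giles,RG}. Beck et al.~\cite{BJKK} obtain a cost polynomial in $1/\epsilon$ for discounted problems, without a matching lower bound. For nested expectations of fixed depth, the rate $\epsilon^{-2}$ is attained when near-ties between actions are rare~\cite{GG,MUSE}. Without such a condition, Syed and Wang~\cite{SW} obtain $\epsilon^{-2-\eta}$ for every $\eta>0$, and the standard multilevel analysis loses $\ln^2(1/\epsilon)$ for one nesting. The best general lower bound known to us is of order $K^H\epsilon^{-2}$, from a bandit with $K^H$ arms~\cite{MT}.

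Here we show that the sample complexity for horizon $H$ lies between $c^H$ and $C^H$ times
\begin{equation}\label{eq:rate}
\frac{K^H}{\epsilon^2}\Big(1+\frac{\ln(1/\epsilon)}{H}\Big)^{H-1},
\end{equation}
where $c$ and $C$ are absolute constants. For fixed $H$ and $K$, the order is therefore exactly $\epsilon^{-2}\ln^{H-1}(1/\epsilon)$. For discounted problems, we determine the exponent of $1/\epsilon$ up to replacing $K$ by a constant multiple.

Our algorithm is related to the SMC method of Wang, Roohi, West, Viswanathan and Dullerud~\cite{Source}. They treat a bounded specification as one bandit problem per time step, and resolve it sequentially without an indifference region. They also observe an asymmetry: a lower bound on the value requires evaluating one policy, while an upper bound concerns all policies. Our estimator has a similar asymmetry. At each state, the value is measured on a single incumbent action. The other actions enter through a sequential test that tries to refute the incumbent at finer and finer scales. The test has a cost at every scale, but it adds variance only at the few scales where it succeeds.

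Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:upper} develops the algorithms for single, finite and infinite horizons. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

\subsection{Markov Decision Process}

\begin{definition}
An MDP consists of a measurable state space $S$, an action set $[K]$ with $K\ge2$, a discount factor $\gamma\in(0,1]$, and a kernel $\mathbf T$. For each state $s$ and action $a$, $\mathbf T(s,a)$ is the joint law of a reward $r\in[0,1]$ and a successor $s'$. A \emph{sample} is an independent draw from $\mathbf T(s,a)$ at a pair chosen by the algorithm.
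\end{definition}

The optimal values are given by $V_0=0$ and
\begin{equation}\label{eq:bellman}
\begin{split}
Q_h(s,a)&=\E[r+\gamma V_{h-1}(s')],\\
V_h(s)&=\max_{a\in[K]}Q_h(s,a).
\end{split}
\end{equation}
We put $V=\lim_h V_h$ and use the following normalization.

\begin{assumption}\label{ass:one}
$V_h(s)\le1$ for all $h$ and $s$.
\end{assumption}

For $\gamma<1$, it holds after the rewards are multiplied by $1-\gamma$.

\subsection{Specifications and Sample Complexity}

The PCTL formula $\mathbf P^{\max}_{>p}(\mathsf a_1\mathbf U_H\mathsf a_2)$ states that some policy reaches $\mathsf a_2$ within $H$ steps, through states labeled $\mathsf a_1$, with probability above $p$. Let $S_1$ be the states labeled $\mathsf a_2$, and $S_0$ those with neither label. Make both sets absorbing, set $\gamma=1$, and give reward $1$ on entering $S_1$ and $0$ otherwise. Then Assumption~\ref{ass:one} holds, and a state $s\notin S_0\cup S_1$ satisfies the formula exactly when $V_H(s)>p$.

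\begin{definition}
$N_H(K,\epsilon)$ is the least $n$ such that some algorithm, using at most $n$ samples, estimates $V_H(s)$ within $\epsilon$ with probability at least $3/4$. It must do so for every state $s$ of every MDP with $K$ actions and $\gamma=1$ that satisfies Assumption~\ref{ass:one}.

For $\gamma<1$, $N^\gamma(K,\epsilon)$ is defined in the same way for $V(s)$, over all MDPs with $K$ actions and discount factor $\gamma$.
\end{definition}

For $\gamma<1$ and $x>0$, let $\beta(x)$ be the unique solution $\beta>2$ of
\begin{equation}\label{eq:beta}
x\gamma^\beta=\min\{\beta-2,\,1\}.
\end{equation}

\section{Upper Bounds}\label{sec:upper}

Fix $\eta\in(0,1]$. We pass two kinds of estimates through~\eqref{eq:bellman}: one has small error, and the other has small bias.

\begin{definition}
Let $x\in[0,1]$ be unknown. Consider procedures that take an input $\Delta\in(0,1]$ and use fresh randomness at each call.
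\begin{itemize}
\item A \emph{probe of price $P$} returns a number within $\Delta$ of $x$ with probability at least $3/4$. It uses at most $P\Delta^{-2-\eta}$ samples in expectation.
\item A \emph{sampler of price $W$} returns $X$ with $|\E X-x|\le\Delta$ and $\operatorname{Var}X\le1$. It uses at most $W\Delta^{-\eta}$ samples in expectation.
\end{itemize}
\end{definition}

The median of $C\ln(1/\delta)$ calls to a probe has failure probability at most $\delta\le1/4$.

\subsection{Single Time Horizon}

At one time step, we have samplers for several numbers and need a sampler for their maximum. We begin with three standard facts. The second is median elimination~\cite{EMM}.

\begin{lemma}\label{lem:basic}
\textup{(i)} A sampler of price $W$ gives a probe of price $CW$.

\textup{(ii)} Probes of price $P$ for $k$ numbers give a probe of price $CkP$ for their maximum.

\textup{(iii)} Let $x_1,\ldots,x_g$, $g\ge2$, have probes of price $P$, and let $\Delta\in(0,1]$. At expected cost $Cg(\ln g)P\Delta^{-2-\eta}$, one can compute a \emph{$\Delta$-snapshot} $\hat x$ whose error $Z=\max_a|\hat x_a-x_a|$ satisfies
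\begin{equation}\label{eq:tail}
\pr(Z>t\Delta)\le\frac1{8gt^3}\qquad(t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
(i) Average $\lceil16/\Delta^2\rceil$ calls with input $\Delta/2$, and apply Chebyshev's inequality.

(ii) Repeat numbers to make $k$ a power of two. In round $i\ge1$, estimate each survivor within $w_i=0.9^i\Delta/36$ with failure probability $\delta_i=2^{-i}/24$, and keep the better half. The largest surviving value drops by more than $2w_i$ only if its own estimate fails or half of the estimates fail. By Markov's inequality, this has probability at most $3\delta_i$. So the last survivor is within $\Delta/2$ of the maximum with probability at least $7/8$. Estimate it within $\Delta/2$ with failure probability $1/8$. The cost is as claimed because $\sum_i i\,2^{-i}0.9^{-3i}<\infty$.

(iii) Fix $a$. For each $i\ge0$ with $w_i=2^{i-1}\Delta\le1$, compute an interval of radius $w_i$ that misses $x_a$ with probability at most $8^{-i}/(128g^2)$. Intersect $[0,1]$ with these intervals, widest first, and stop before the intersection becomes empty. Let $\hat x_a$ be a point of the result.

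The case $t\Delta\ge1$ is trivial. Otherwise, let $i=\lfloor\log_2t\rfloor$. If all intervals of index at least $i$ contain $x_a$, the error is at most $2w_i\le t\Delta$. This fails with probability at most $1/(8g^2t^3)$, and a union bound gives~\eqref{eq:tail}. The cost for each $a$ is at most $\sum_iC(i+\ln g)Pw_i^{-2-\eta}$.
\end{proof}

Now suppose that $x_1,\ldots,x_g$ have both probes and samplers. Given $\Delta$, let $\Delta_l=5^{-l}$, and let $L$ be the least integer with $\Delta_L\le\Delta/22$. We construct incumbents $a_0,\ldots,a_L\in[g]$, starting from $a_0=1$.

At level $l\in[L]$, we test $a_{l-1}$ with a random walk started at $0$, as in Wald's sequential test~\cite{Wald}. Each step uses a fresh $\Delta_l$-snapshot. The step is $+1$ if
\begin{equation}\label{eq:vote}
\max_a\hat x_a-\hat x_{a_{l-1}}>7\Delta_l,
\end{equation}
and $-1$ otherwise. The walk stops at $-1$ or at $j_l=\lceil\log_2(L-l+2)\rceil$.

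If it stops at $-1$, we set $a_l=a_{l-1}$ and $D_l=0$. If it stops at $j_l$, the level raises an \emph{alarm}. We then take one more $\Delta_l$-snapshot and draw $a_l$ uniformly from
\begin{equation}\label{eq:cand}
B=\{a:\hat x_a\ge\max_{a'}\hat x_{a'}-3\Delta_l\}.
\end{equation}
We call the samplers of $x_{a_l}$ and $x_{a_{l-1}}$, each $\Delta_l^{-2}$ times with input $\Delta/2$. The correction $D_l$ is the first average minus the second.

Finally, we truncate at a random level, following Rhee and Glynn~\cite{RG}. Let $J\in\{0,\ldots,L\}$ be independent of everything else, with $\pr(J\ge l)=\Delta_l^2$. Let $Y$ be one call to the sampler of $x_1$ with input $\Delta/2$, and put
\begin{equation}\label{eq:X}
X=Y+\sum_{l=1}^JD_l/\Delta_l^2.
\end{equation}
Algorithm~\ref{alg:one} collects these steps.

\begin{algorithm}[t]
\caption{One low-bias estimate of $\max_{a\in[g]}x_a$}\label{alg:one}
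\begin{algorithmic}[1]
\Require Probes and samplers for $x_1,\ldots,x_g$; input $\Delta$.
\State Set $a_0=1$, and draw $Y$ and $J$.
\For{$l=1,\ldots,J$}
\State Test $a_{l-1}$ by the walk with steps~\eqref{eq:vote}.
\State On an alarm, draw $a_l$ from~\eqref{eq:cand} and compute $D_l$.
\State Otherwise, set $a_l=a_{l-1}$ and $D_l=0$.
\EndFor
\State \Return $X$ from~\eqref{eq:X}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:switch}
Let $x_1,\ldots,x_g$, $g\ge2$, have probes of price $P$ and samplers of price $W$. The average of $\lceil C\ln g\rceil$ runs of Algorithm~\ref{alg:one} is a sampler for their maximum, of price $C_1(\ln g)^3(W+gP/\eta)$.
\end{lemma}

\begin{proof}
For the analysis, generate all $L$ levels independently of $J$, and pay only for the first $J$. Let $d(a)=\max_{a'}x_{a'}-x_a$ and $d_l=d(a_l)$. Call level $l$ \emph{active} if $d_{l-1}>5\Delta_l$, and \emph{busy} if it is active or raises an alarm.

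\emph{Step 1: the test.} Condition on the earlier levels. A walk that moves in a given direction with probability $q<1/2$ ever reaches distance $j$ in that direction with probability $(q/(1-q))^j$.

At an inactive level, a step $+1$ requires $Z>\Delta_l$, which has probability at most $1/16$. So the expected length of the walk is below $2$, and an alarm has probability at most $15^{-j_l}\le(L-l+2)^{-3}$. The expected total number of alarms at inactive levels is thus at most $1/4$.

If $d_{l-1}>9\Delta_l$, a step $-1$ requires $Z\ge(d_{l-1}-7\Delta_l)/2>d_{l-1}/9$. By~\eqref{eq:tail}, in this case
\begin{equation}\label{eq:miss}
\pr(\text{no alarm at }l)\le\tfrac1{15}(9\Delta_l/d_{l-1})^3.
\end{equation}

At any level, the expected length of the walk is at most $(j_l+1)^2\le C(L-l+1)$. Indeed, the squared distance from the barrier opposite to the drift grows by at least $1$ per step in expectation.

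\emph{Step 2: the bias.} After an alarm, $d_l\le3\Delta_l+2Z$, where $\E Z^2\le\frac98\Delta_l^2$ by~\eqref{eq:tail}. Hence
\begin{equation}\label{eq:after}
\E[d_l^2;\,\text{alarm at }l]\le27\Delta_l^2\,\pr(\text{alarm at }l).
\end{equation}
By~\eqref{eq:miss}, $d_{l-1}^2$ times the conditional probability of no alarm is always at most $81\Delta_l^2$. Therefore $\E d_l^2\le108\Delta_l^2$, and also
\begin{equation}\label{eq:busy}
\E[d_l^2;\,l\text{ busy}]\le108\Delta_l^2\,\pr(l\text{ busy}).
\end{equation}
Let $\tilde x_a$ be the mean of the sampler of $x_a$ with input $\Delta/2$. The expectation of~\eqref{eq:X} telescopes to $\E\tilde x_{a_L}$. So the bias is at most $\Delta/2+\E d_L\le\Delta/2+11\Delta_L\le\Delta$.

\emph{Step 3: the number of busy levels.} Let
\[
R_l=\{a:d(a)<d_l,\ d(a)\le\Delta_l\},\quad\Phi_l=\log_2(1+|R_l|).
\]
Then $0\le\Phi_l\le\log_2g$, and $\Phi_l\le\Phi_{l-1}$ when there is no alarm.

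Suppose that an active level raises an alarm, and that the snapshot in~\eqref{eq:cand} has $Z\le\Delta_l$. Then
\[
\{a:d(a)\le\Delta_l\}\subseteq B\subseteq\{a:d(a)\le5\Delta_l\}\subseteq R_{l-1}.
\]
Every element of $R_l$ lies in $B$ and is strictly better than $a_l$. Since $a_l$ is uniform on $B$, the mean of $1+|R_l|$ is at most $(1+|B|)/2$. By Jensen's inequality, $\Phi$ falls by at least $1$ in expectation.

The event $Z>\Delta_l$ has probability at most $1/(8g)$. Allowing for it, each alarm at an active level lowers $\Phi$ by at least $1/2$ in expectation. Alarms at inactive levels raise $\Phi$ by at most $\frac14\log_2g$ in total expectation. So the expected number of alarms is at most $C\ln g$.

If level $l<L$ is active and has no alarm, then $d_l>25\Delta_{l+1}$. By~\eqref{eq:miss}, level $l+1$ then raises an alarm with probability at least $14/15$. It follows that
\begin{equation}\label{eq:count}
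\sum_{l=1}^L\pr(l\text{ busy})\le C\ln g.
\end{equation}

\emph{Step 4: the variance.} Given an alarm and both incumbents, $D_l$ has variance at most $2\Delta_l^2$. Its mean is at most $d_l+d_{l-1}+\Delta$ in absolute value, and $\Delta\le110\Delta_l$. Moreover, $d_{l-1}\le25\Delta_l$ if $l=1$ or level $l-1$ is not busy. Put $v_l^2=\E D_l^2/\Delta_l^2$, and regard level $0$ as not busy. By~\eqref{eq:after} and~\eqref{eq:busy},
\[
v_l^2\le C\,\pr(l\text{ busy})+C\,\pr(l-1\text{ busy}).
\]
The independence of $J$, Cauchy--Schwarz and~\eqref{eq:count} give
\begin{align*}
\E(X-Y)^2&=\sum_{l,l'}\frac{\E[D_lD_{l'}]}{\Delta_{\min\{l,l'\}}^2}
\le\sum_{l,l'}5^{-|l-l'|}v_lv_{l'}\\
&\le\tfrac32\sum_lv_l^2\le C\ln g.
\end{align*}
Averaging $\lceil C\ln g\rceil$ runs thus brings the variance to at most $1$.

\emph{Step 5: the cost.} Level $l$ is executed with probability $\Delta_l^2$. So one run makes $1+2\sum_l\pr(\text{alarm at }l)\le C\ln g$ sampler calls in expectation, each of expected cost at most $2W\Delta^{-\eta}$. By Step~1, its snapshots cost at most
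\[
Cg(\ln g)P\Delta^{-\eta}\sum_{l=1}^L\frac{1+(L-l+1)\pr(l\text{ busy})}{5^{\eta(L-l)}}.
\]
Both $\sum_{i\ge0}5^{-\eta i}$ and $\max_{i\ge0}(i+1)5^{-\eta i}$ are at most $C/\eta$. By~\eqref{eq:count}, the displayed sum is at most $C(\ln g)/\eta$. Multiplying by the number of runs completes the proof.
\end{proof}

The coefficient of $W$ in Lemma~\ref{lem:switch} is $o(g)$. Grouping the actions therefore removes the logarithms.

\begin{theorem}\label{thm:one}
Samplers of price $W$ for $K$ numbers give a sampler of price $CKW/\eta$ for their maximum.
\end{theorem}

\begin{proof}
Fix an absolute constant $g\ge2$ with $C_1(\ln g)^3\le g/2$. Repeat numbers so that they form the leaves of a complete $g$-ary tree with fewer than $gK$ leaves. By Lemma~\ref{lem:basic}, the maximum below a node of height $i$ has a probe of price $Cg^iW$. By Lemma~\ref{lem:switch}, it has a sampler of price $W_i$, where $W_0=W$ and
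\[
W_i\le\tfrac g2\big(W_{i-1}+Cg^iW/\eta\big).
\]
Induction gives $W_i\le g^i(1+Cg/\eta)W$.
\end{proof}

\begin{remark}
Telescoping over decisions of increasing accuracy appears in~\cite{BLS}, and adaptive inner sampling in~\cite{GH}. The uniform choice from~\eqref{eq:cand} is the device behind the marking algorithm for paging~\cite{Fiat}. The new point is~\eqref{eq:count}, which makes the variance independent of the number of levels. With a correction at every level, the price would be of order $\eta^{-2}$ instead of $\eta^{-1}$.
\end{remark}

\subsection{Finite Time Horizon}

Suppose that $V_{h-1}(s')$ has a sampler for every $s'$. To sample $Q_h(s,a)$ with input $\Delta$, draw $(r,s')$ from $\mathbf T(s,a)$ and an independent Bernoulli variable $\xi$ of mean $\gamma^2$. Return
\begin{equation}\label{eq:Q}
\begin{cases}
r,&\text{if }\Delta\ge\gamma\text{ or }\xi=0,\\
r+X'/\gamma,&\text{otherwise,}
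\end{cases}
\end{equation}
where $X'$ is a call to the sampler of $V_{h-1}(s')$ with input $\Delta/\gamma$. Alternating this step with Theorem~\ref{thm:one} gives Algorithm~\ref{alg:finite}.

\begin{algorithm}[t]
\caption{Estimation of $V_H(s)$}\label{alg:finite}
\begin{algorithmic}[1]
\Require Simulator, state $s$, parameters $H,\epsilon,\delta,\eta$.
\State Let the sampler of $V_0$ return $0$.
\State Recursively, sample $Q_h$ by averaging $12$ copies of~\eqref{eq:Q}, and sample $V_h$ by Theorem~\ref{thm:one}.
\State Form a probe for $V_H(s)$ from the samplers of $Q_H(s,\cdot)$ by Lemma~\ref{lem:basic}(i) and~(ii).
\State Call it $\lceil C\ln(1/\delta)\rceil$ times with input $\epsilon$. Abort a call, with output $0$, at ten times its expected-cost bound.
\State \Return the median.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_2\ge1$ with the following property. Under Assumption~\ref{ass:one}, for $\epsilon,\delta\in(0,1/4]$, Algorithm~\ref{alg:finite} is within $\epsilon$ of $V_H(s)$ with probability at least $1-\delta$, and its number of samples is at most
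\begin{equation}\label{eq:upper}
\frac{CK\ln(1/\delta)}{\epsilon^{2+\eta}}\sum_{i=0}^{H-1}\Big(\frac{C_2K\gamma^{2+\eta}}{\eta}\Big)^i.
\end{equation}
In particular, $N_H(K,\epsilon)$ is at most $C^H$ times~\eqref{eq:rate}.
\end{theorem}

\begin{proof}
The bias of~\eqref{eq:Q} is at most $\Delta$, whether or not $\Delta\ge\gamma$. Since $\E[X'^2\mid r,s']\le5$, its second moment is at most $12$. So the average of $12$ copies is a sampler. If $W_h$ is the price of the samplers of $Q_h$, then $W_1\le12$ and, by Theorem~\ref{thm:one},
\[
W_h\le12+(C_2K\gamma^{2+\eta}/\eta)\,W_{h-1}.
\]
The probe in line~3 has price $CKW_H$. By Markov's inequality, a call that may be aborted still succeeds with probability at least $0.65$. This gives the confidence level and~\eqref{eq:upper}.

For the last claim, take $1/\eta=1+\ln(1/\epsilon)/H$. Then $\epsilon^{-\eta}\le e^H$, and the sum is at most $H(C_2K/\eta)^{H-1}$.
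\end{proof}

\begin{remark}\label{rem:min}
The algorithm samples only at $s$ and at states returned by the simulator, and it never compares states. Replacing $x$ by $1-x$ extends Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:one} to minima. So Theorem~\ref{thm:finite} also holds for $\mathbf P^{\min}$ and for turn-based games.
\end{remark}

\subsection{Infinite Time Horizon}

With discounting, the truncation time is known in advance, and only $\eta$ has to be chosen.

\begin{theorem}\label{thm:disc}
For fixed $K$ and $\gamma<1$, as $\epsilon\to0$,
\[
N^\gamma(K,\epsilon)=O\big(\epsilon^{-\beta(C_2K)}\ln(1/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
Multiply the rewards by $1-\gamma$, put $\epsilon'=(1-\gamma)\epsilon/2$, and let $H$ be least with $\gamma^H\le\epsilon'$. It suffices to estimate $V_H(s)$ within $\epsilon'$. Take $\beta=\beta(C_2K)$ and $\eta=\min\{\beta-2,1\}$. By~\eqref{eq:beta}, the ratio of the sum in~\eqref{eq:upper} is $\gamma^{-(\beta-2-\eta)}$. As $\gamma^{H-1}>\epsilon'$, the sum is at most $H\epsilon'^{-(\beta-2-\eta)}$. The cost is therefore at most $CKH\epsilon'^{-\beta}$.
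\end{proof}

\begin{remark}
For $\mathbf P^{\max}_{>p}(\mathsf a_1\mathbf U\mathsf a_2)$, the truncation time can be found as in~\cite{Source}, by also checking the negation. Let $F_h(s)$ be the minimal probability of entering $S_0$ within $h$ steps, so that $V_h\le V\le1-F_h$.

List the pairs $(h,i)$ with $h\ge1$ and $i\ge2$ in increasing order of $M=(CK)^h4^i(1+i/h)^{h-1}$. For the $k$th pair, estimate $V_h(s)$ and $F_h(s)$ within $2^{-i}$, each with failure probability $\delta/(4k^2)$. Stop once the resulting bounds on $V(s)$ exclude $p$.

With probability at least $1-\delta$, all estimates are accurate and no wrong answer is given. On this event, any pair with $\max\{V_h(s)-p,\ p-1+F_h(s)\}>2^{1-i}$ forces termination. At most $(\log_2M)^2$ pairs precede it, so the cost is $O(M\ln^2M\cdot\ln(\ln M/\delta))$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The hard instances hide small advantages at $m$ different scales in each time step. Random signs keep an advantage nearly invisible until its own scale is resolved. As a result, a sample is informative about only a bounded number of scales.

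\subsection{Hard Instances}

Fix integers $m,b\ge1$. The MDP is a tree whose root has height $H$. At height $h\ge2$, each action gives reward $0$ and moves uniformly to one of $b$ successors of its own, of height $h-1$.

Every state-action pair has a hidden \emph{parameter} $\theta$. At height $1$, the action gives reward $1$ with probability $1/2+\theta$ and reward $0$ otherwise, and the run ends. Samples at height $1$ are called \emph{flips}. They are the only samples that carry information. For $\gamma=1$, the instance is a bounded reachability problem.

The parameters are drawn from the top down. Let
\[
\lambda_{h,l}=2^{-(h-1)m-l-1}\qquad(h\ge1,\ l\in[m]).
\]
A state of height $h$ has a \emph{type}. For the \emph{null} type, all its parameters are $0$. For the type $(l,a,\sigma)\in[m]\times[K]\times\{\pm1\}$, action $a$ has parameter $\sigma\lambda_{h,l}$ and the others have parameter $0$.

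The law $\mu_h$ gives probability $1/2$ to the null type and is uniform on the rest. Define the \emph{score}
\[
U=\begin{cases}
1/\lambda_{h,l},&\text{for the type }(l,a,\sigma),\\
-\frac1m\sum_{l}1/\lambda_{h,l},&\text{for the null type.}
\end{cases}
\]
It has mean zero under $\mu_h$. The successors of an action with parameter $\theta$ at height $h+1$ receive independent types with law $(1+\theta U)\mu_h$.

Flips fit the same description. Regard the successive flips of an action as its successors of height $0$. Let $\mu_0$ be uniform on the two rewards, with $U=2$ for reward $1$ and $U=-2$ for reward $0$. At every height $h\ge0$, we have $|\theta U|\le1/2$ whenever $|\theta|\le\lambda_{h+1,1}$.

As $b\to\infty$, the $Q$-value of an action with parameter $\theta$ at height $h$ converges in mean to
\begin{equation}\label{eq:value}
q_h+\rho_h\theta,\qquad\rho_h=(\gamma/4)^{h-1},
\end{equation}
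for a constant $q_h$. This is clear for $h=1$. If it holds at height $h$, the limiting value of a state there is $q_h+\rho_h\lambda_{h,l}$ for the type $(l,a,+1)$, and $q_h$ otherwise. The $\mu_h$-mean of $U$ times this value is $\rho_h/4$. The law of large numbers then gives~\eqref{eq:value} at height $h+1$.

\subsection{Information per Sample}

We bound the information gained about one state per flip, and then add over states. Lee and Valiant~\cite{LV} use a reduction of this kind for a single layer of coins. The form below can be iterated along the tree.

\begin{lemma}\label{lem:info}
Let a state of height $h\ge0$ have its type drawn from $\mu_h$. Let a randomized adaptive procedure make $\nu$ flips in its subtree, where $\nu$ is bounded. Let $u$ be the conditional expectation of the state's score given the observations. Then
\[
\E u^2\le\iota_h\,\E\nu,\qquad\iota_h=4\Big(\frac{1400}{Km}\Big)^h.
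\]
\end{lemma}

\begin{proof}
At height $0$, the flip is either observed or not, and $u^2=4\nu$. Let $h\ge1$ and $\nu\le n$, and write $\lambda_l=\lambda_{h,l}$. Reveal the randomness of the procedure at time $0$, and freeze all processes when it stops. Let $\pr^\circ$ and $\E^\circ$ refer to the null type.

\emph{Step 1: the successors.} Let $u_{a,i}(t)$ be the conditional expectation under $\pr^\circ$, after $t$ flips, of the score of the $i$th successor of action $a$. It is a martingale starting at $0$.

Under $\pr^\circ$, the subtrees of the successors are independent, and the likelihood of the observations is a product over them. So they remain independent given the observations, and each flip changes at most one $u_{a,i}$. From the viewpoint of one successor, all other subtrees are part of the procedure's randomness. Applying the induction hypothesis to each successor gives
\begin{equation}\label{eq:sumI}
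\sum_aI_a\le\iota_{h-1}\E^\circ\nu,\qquad I_a=\sum_i\E^\circ u_{a,i}(n)^2.
\end{equation}
If action $a$ is given a parameter $\theta$ with $|\theta|\le\lambda_1$, conditional independence shows that the likelihood ratio to $\pr^\circ$ is
\begin{equation}\label{eq:LR}
G_{a,\theta}(t)=\prod_i\big(1+\theta u_{a,i}(t)\big).
\end{equation}
Put $A_{a,l}=\frac12(G_{a,\lambda_l}+G_{a,-\lambda_l})$. This is a nonnegative $\pr^\circ$-martingale starting at $1$.

\emph{Step 2: separating the scales.} Let $\bar A_l=\frac1K\sum_aA_{a,l}(n)$. The observations have density $f=\sum_l(1+\bar A_l)/(2m)$ with respect to $\pr^\circ$. By Bayes' rule, $uf=\sum_l(\bar A_l-1)/(2m\lambda_l)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\E u^2\le\frac1{2m}\sum_l\lambda_l^{-2}\,\E^\circ\frac{(\bar A_l-1)^2}{1+\bar A_l}.
\end{equation}

\emph{Step 3: one action.} Fix $a$, and define
\[
R(t)=\Big|\sum_iu_{a,i}(t)\Big|+\Big(\sum_iu_{a,i}(t)^2\Big)^{1/2}.
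\]
Let $\zeta_t$ be the increment of $\sum_iu_{a,i}$ from time $t$ to $t+1$. Martingale increments are orthogonal and only one coordinate moves at a time, so
\[
\E^\circ\Big(\sum_iu_{a,i}(n)\Big)^2=\E^\circ\sum_t\zeta_t^2=I_a.
\]
Hence $\E^\circ R(n)^2\le4I_a$. By Doob's inequality, $\E^\circ\max_tR(t)^2\le16I_a$.

Let $\tau_l$ be the first time at which $\lambda_lR(t)>1/2$. Split $A_{a,l}(n)-1=y_{a,l}+z_{a,l}$, where
\[
y_{a,l}=A_{a,l}(\min\{\tau_l,n\})-1.
\]
Suppose that $t<\tau_l$ and coordinate $i$ moves next. Let $\Pi_\pm=\prod_{j\ne i}(1\pm\lambda_lu_{a,j}(t))$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, we have $|\ln\Pi_\pm|\le\frac32\lambda_lR(t)\le\frac34$. Therefore $A_{a,l}(t+1)\le\frac32e^{3/4}<4$, and
\begin{align*}
|A_{a,l}(t+1)-A_{a,l}(t)|&=\tfrac12\lambda_l|\zeta_t|\,|\Pi_+-\Pi_-|\\
&\le4\lambda_l^2R(t)|\zeta_t|.
\end{align*}
The second power of $\lambda_l$ is the effect of the random sign.

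The scales are geometric, so $\sum_l\lambda_l^2R^2\one\{\lambda_lR\le1/2\}\le1/3$ for every $R\ge0$. Orthogonality of increments now gives
\begin{equation}\label{eq:y}
\sum_l\lambda_l^{-2}\,\E^\circ y_{a,l}^2\le\tfrac{16}3I_a.
\end{equation}
By optional stopping and nonnegativity,
\[
\E^\circ|z_{a,l}|\le2\,\E^\circ[A_{a,l}(\tau_l);\,\tau_l\le n]\le8\,\pr^\circ(\tau_l\le n).
\]
Also $\sum_l\lambda_l^{-2}\one\{\tau_l\le n\}\le\frac{16}3\max_tR(t)^2$, by another geometric sum. Hence
\begin{equation}\label{eq:z}
\sum_l\lambda_l^{-2}\,\E^\circ|z_{a,l}|\le683\,I_a.
\end{equation}

\emph{Step 4: combining the bounds.} For $x=y+z\ge-1$,
\[
\frac{x^2}{2+x}\le\min\{x^2,|x|\}\le4y^2+2|z|.
\]
Apply this to $x=\bar A_l-1$, with $y$ and $z$ the averages of $y_{a,l}$ and $z_{a,l}$ over $a$. By Jensen's inequality and \eqref{eq:CS}--\eqref{eq:z},
\[
\E u^2\le\frac{700}{Km}\sum_aI_a.
\]
The null type has probability $1/2$, so $\E^\circ\nu\le2\E\nu$. The claim follows from~\eqref{eq:sumI}.
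\end{proof}

\begin{theorem}\label{thm:lower}
Let $H,m\ge1$, $\gamma\in(0,1]$ and $12\epsilon\le(\gamma2^{-m-2})^{H-1}$. Suppose that an algorithm with at most $n$ samples estimates $V_H$ at the root within $\epsilon$, with probability at least $3/4$, on all the trees above. Then
\[
n\ge\frac{K}{36000\,\epsilon^2}\,\big(c_1Km\gamma^2\big)^{H-1},\qquad c_1=\frac1{22400}.
\]
\end{theorem}

\begin{proof}
Put $\theta=3\epsilon/\rho_H$, so that $\theta\le\lambda_{H,1}$. Under $\pr^\circ$ the root is null. Under $\pr^a$ its action $a$ has parameter $\theta$, and the others have parameter $0$. By~\eqref{eq:value}, for large $b$, the root value is within $\epsilon/4$ of $q_H$ and of $q_H+3\epsilon$, respectively, with probability at least $0.99$. Let $E$ be the event that the output is below $q_H+3\epsilon/2$. Then $\pr^\circ(E)\ge0.74$ and $\pr^a(E)\le0.26$.

By~\eqref{eq:sumI} at the root, some $a$ has $I_a\le\iota_{H-1}n/K$. Suppose that $\theta^2I_a\le10^{-3}$. Since $\E^\circ R(n)^2\le4I_a$, we get $\pr^\circ(\theta R(n)>0.2)\le0.1$. Outside this event, the ratio~\eqref{eq:LR} is at least $e^{-0.24}$. Thus $\pr^a(E)\ge0.64\,e^{-0.24}>0.26$, a contradiction. Hence $n\ge K/(1000\,\theta^2\iota_{H-1})$, which is the stated bound.
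\end{proof}

\subsection{Matching the Upper Bounds}

For coarse accuracy, we use the argument of~\cite{KMN}. Take a deterministic tree of height $H$ in which at most one of the $K^H$ final actions has reward $1$, and all other rewards are $0$. If $\epsilon<\gamma^{H-1}/2$, a correct algorithm must sample each final action of the all-zero tree with probability at least $1/2$. So it needs
\begin{equation}\label{eq:needle}
n\ge K^H/2.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.

\textup{(i)} For all $H\ge1$ and $\epsilon\in(0,1/4]$,
\[
c^H\le\frac{N_H(K,\epsilon)}{K^H\epsilon^{-2}\big(1+\ln(1/\epsilon)/H\big)^{H-1}}\le C^H.
\]

\textup{(ii)} For every $\gamma\in(0,1)$, all limit points of $\ln N^\gamma(K,\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$ lie in $[\beta(cK),\beta(CK)]$.
\end{theorem}

\begin{proof}
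The upper bounds are Theorems~\ref{thm:finite} and~\ref{thm:disc}.

(i) Let $\Lambda=\ln(1/\epsilon)$. If $\Lambda<20H$, then $\epsilon^{-2}(1+\Lambda/H)^{H-1}\le C^H$, and~\eqref{eq:needle} suffices. Otherwise, take $m=\lceil\Lambda/H\rceil\ge(1+\Lambda/H)/2$. Then $(m+2)(H-1)\ln2+\ln12\le\Lambda$, so Theorem~\ref{thm:lower} applies with $\gamma=1$.

(ii) Take $c=c_1/16$ and $\beta=\beta(cK)$. On a tree of height $H$, the root has $V=V_H$. If $\beta\ge3$, then $\beta=\ln(cK)/\ln(1/\gamma)\le\kappa$. The claim follows from~\eqref{eq:needle} with the largest admissible $H$.

Otherwise, let $\eta=\beta-2$, $m=\lceil1/\eta\rceil$ and $\alpha=\gamma2^{-m-2}$. By~\eqref{eq:beta} and $(m+2)\eta\le4$,
\[
c_1Km\gamma^2\ge16\gamma^{-\eta}\ge\alpha^{-\eta}.
\]
For $\epsilon\le1/12$, let $H$ be largest with $\alpha^{H-1}\ge12\epsilon$. Then $\alpha^{-(H-1)}>\alpha/(12\epsilon)$, and Theorem~\ref{thm:lower} gives $N^\gamma(K,\epsilon)=\Omega(\epsilon^{-2-\eta})$.
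\end{proof}

\begin{remark}
For fixed $\gamma$ and large $K$, the exponent is $(\ln K+O(1))/\ln(1/\gamma)$, so the lower bound of~\cite{KMN} has the correct leading term. For fixed $K$ and $\gamma\to0$, it is $2+\Theta(K\gamma^2)$. Whenever $K\gamma^2\le1$, stochastic transitions have a strictly larger exponent than deterministic ones, for which it equals $2$~\cite{OLOP}.
\end{remark}

\begin{remark}
Part~(ii) also holds for the task in~\cite{KMN} of implementing a near-optimal policy. For the upper bound, estimate each action value within $\epsilon$ with failure probability $\epsilon/K$, and act greedily. The resulting policy loses $O(\epsilon/(1-\gamma)^2)$.

For the lower bound, add a new root. One of its actions enters the hard instance. The others end the run and pay $\gamma$ times the midpoint of the two values to be distinguished. A $(\gamma\epsilon/4)$-optimal policy chooses correctly with probability at least $3/4$, so its first action distinguishes the two cases.
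\end{remark}

\begin{remark}
The order $\epsilon^{-2}\ln^{H-1}(1/\epsilon)$ is already necessary for optimal stopping. Lemma~\ref{lem:info} holds with $K=1$, and~\eqref{eq:value} remains valid if a second action at height $h$ stops with the known reward $q_h$. Thus the rate $\epsilon^{-2}$ of~\cite{GG,MUSE} cannot be attained by any algorithm once their assumptions on near-ties are dropped.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the state-independent sample complexity of bounded model checking and planning on MDPs, up to an absolute constant per time step. The upper bound evaluates one action at a time and uses sequential tests to refute it. The lower bound shows that the remaining logarithm per step is unavoidable. The constant per step is not determined here. In particular, we do not know the exact value of the discounted exponent, or whether $K^{H+o(H)}$ samples suffice for fixed $K$ and constant accuracy.

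\begin{thebibliography}{99}

\bibitem{BK} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{AP} G.~Agha and K.~Palmskog, ``A survey of statistical model checking,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~28, 2018.

\bibitem{Brazdil} T.~Br\'azdil et al., ``Verification of Markov decision processes using learning algorithms,'' in \emph{ATVA}, 2014.

\bibitem{AKW} P.~Ashok, J.~K\v{r}et\'insk\'y, and M.~Weininger, ``PAC statistical model checking for Markov decision processes and stochastic games,'' in \emph{CAV}, 2019.

\bibitem{KMWW} K.~Kueffner, T.~Meggendorfer, M.~Weininger, and P.~Wienh\"oft, ``Anytime-valid data-driven verification for MDPs,'' arXiv:2606.25797, 2026.

\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002. Conference version in \emph{IJCAI}, 1999.

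\bibitem{LP} R.~Lassaigne and S.~Peyronnet, ``Approximate planning and verification for large Markov decision processes,'' \emph{Int. J. Softw. Tools Technol. Transf.}, vol.~17, 2015.

\bibitem{OLOP} S.~Bubeck and R.~Munos, ``Open loop optimistic planning,'' in \emph{COLT}, 2010.

\bibitem{Trail} J.-B. Grill, M.~Valko, and R.~Munos, ``Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning,'' in \emph{NeurIPS}, 2016.

\bibitem{StOP} B.~Sz\"or\'enyi, G.~Kedenburg, and R.~Munos, ``Optimistic planning in Markov decision processes using a generative model,'' in \emph{NeurIPS}, 2014.

\bibitem{GapE} A.~Jonsson et al., ``Planning in Markov decision processes with gap-dependent sample complexity,'' in \emph{NeurIPS}, 2020.

\bibitem{Smooth} J.-B. Grill, O.~D. Domingues, P.~M\'enard, R.~Munos, and M.~Valko, ``Planning in entropy-regularized Markov decision processes and games,'' in \emph{NeurIPS}, 2019.

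\bibitem{MRZ} M.~Meunier, C.~Reisinger, and Y.~Zhang, ``Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo,'' arXiv preprint, 2025.

\bibitem{Giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, 2008.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol.~63, 2015.

\bibitem{BJKK} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv preprint, 2023.

\bibitem{GG} M.~B. Giles and T.~Goda, ``Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI,'' \emph{Statistics and Computing}, vol.~29, 2019.

\bibitem{MUSE} Z.~Zhou, G.~Wang, J.~Blanchet, and P.~W. Glynn, ``Unbiased optimal stopping via the MUSE,'' \emph{Stochastic Process. Appl.}, 2023.

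\bibitem{SW} Y.~Syed and G.~Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{ICML}, 2023.

\bibitem{MT} S.~Mannor and J.~N. Tsitsiklis, ``The sample complexity of exploration in the multi-armed bandit problem,'' \emph{J. Mach. Learn. Res.}, vol.~5, 2004.

\bibitem{Source} Y.~Wang, N.~Roohi, M.~West, M.~Viswanathan, and G.~E. Dullerud, ``Statistically model checking PCTL specifications on Markov decision processes via reinforcement learning,'' arXiv preprint, April 2020.

\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.

\bibitem{Wald} A.~Wald, \emph{Sequential Analysis}. Wiley, 1947.

\bibitem{BLS} D.~Belomestny, M.~Ladkau, and J.~Schoenmakers, ``Multilevel simulation based policy iteration for optimal stopping: Convergence and complexity,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~3, 2015.

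\bibitem{GH} M.~B. Giles and A.-L. Haji-Ali, ``Multilevel nested simulation for efficient risk estimation,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~7, 2019.

\bibitem{Fiat} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young, ``Competitive paging algorithms,'' \emph{J. Algorithms}, vol.~12, 1991.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant, ``Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins,'' in \emph{SODA}, 2021.

\end{thebibliography}

\end{document}
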